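# The Price of Uniform Outage in Quantized Federated Learning under Independent and Correlated Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedTOE scheme of Wang, Xu, Shi and Chang gives all clients the same outage probability and averages the updates that arrive. With independent outages, its speed-up is linear in the number $K$ of selected clients. We determine how much this design loses, measured by the variance of the aggregated update, for unbiased quantizers with a concave efficiency curve.

Under independent log-normal shadowing, one explicit outage probability $q^\star$ loses at most a factor $1/(1-q^\star)$ as $K\to\infty$ against client-specific outages, layered coding and inverse-probability weighting. This factor is tight, and it is about 1.26 at 3.65 dB of shadowing.

Under Gudmundson's spatially correlated shadowing, with clients spread evenly over a fixed planar region, the effective number of clients at any fixed common outage probability is $\Theta(K^{1/4})$. No fixed outage assignment bounded away from 0 and 1, and no channel-dependent weighted average, improves this order. With per-client bandwidths and SNRs in fixed ranges, optimizing the common outage probability still leaves a loss of $\Theta(e^{c\sqrt{\ln K}})$, and we identify $c$. Deliberately unequal outage probabilities reduce the loss to a constant.

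**Keywords:** Federated learning, transmission outage, quantization, correlated shadowing, lower bound.

## 1 Introduction

In wireless federated learning (FL) with a deadline, finer quantization needs a higher rate and so causes more outages. Wang, Xu, Shi and Chang [1] analyzed this conflict for a server that averages the received updates. Their bound has a bias term, which vanishes when the outage probabilities are equal. Its remaining terms decrease with an effective number of clients $\bar K\approx(1-q)K$. Their scheme FedTOE therefore imposes a common outage probability $q$.

The value of $q$ is preset in [1], and its optimization is left open. The cost of requiring a common value is not quantified. The analysis also takes outages to be independent, although they are caused by shadowing, which nearby clients share [2]. This paper addresses all three points.

### 1.1 Related Works

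Unequal outage probabilities can be compensated by inverse-probability weights [3], by adjusted client selection [4], or by methods that adapt to unknown participation [5, 6]. Bias can also be traded against variance [7]. Correlated availability is treated in [8, 9]. These works give algorithms and convergence guarantees. We know of no earlier sharp bound on the cost of uniform outage, or on $\bar K$ under spatial shadowing.

Our constant for independent shadowing adapts an idea from pricing. Sundararajan and Yan [10] showed that a posted price equal to the optimal expected revenue is nearly optimal for every concave utility. We use the channel threshold as the price, extend the comparison to layered transmission [11], and prove tightness in the FL model.

The correlated case depends on the shape of a rough Gaussian field near its maximum. On a line this is related to Lévy's arcsine law, and Molchan [12] found related exponents for fractional Brownian fields. General anti-concentration bounds [13] and discretization bounds [14] carry logarithmic factors that would prevent a matching result here. We remove them by an induction over spatial scales, using the peeling argument familiar from M-estimation [15]. The capacity in Theorem 3 is the one that governs large deviations of Gaussian minima [16].

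### 1.2 Contributions

1. **Effective number of clients.** Under Gudmundson shadowing, for evenly spread clients in a bounded region and a fixed common outage probability, $\bar K\asymp\min\{K,\delta^{-1/2}\}$. Here $\delta$ is the typical spacing of the selected clients in units of the decorrelation distance (Theorem 1). This gives a lower bound on convergence with a constant learning rate (Corollary 1).
2. **Price of uniform outage.** We find its exact worst-case limit under independent shadowing (Theorem 2). Under correlated shadowing with fixed link budgets, we find it up to constant factors (Theorem 3). Both results say how to choose $q$.
3. **A repair.** Randomly graded outage probabilities restore variance $O(1/K)$ without changing the aggregation rule (Proposition 1).

**Synopsis:** Section 2 gives the model, Section 3 studies $\bar K$ and convergence, and Section 4 studies the choice of outage probabilities. Section 5 concludes. Longer proofs are in the appendices.

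## 2 System model

### 2.1 Federated Learning Algorithm

We use Algorithm 1 of [1]. There are $N$ clients with weights $p_i$, and the objective is $F=\sum_ip_iF_i$. In each of $M$ rounds, the server fills $K$ slots with clients $i_1,\dots,i_K$ drawn independently from $p$. Call this sample $\mathcal S$.

Each slot runs $E$ local SGD steps with learning rate $\gamma$ and uploads a quantized update. Gradient noise and quantization noise are independent across slots. We put $T=ME$.

Let $V$ be the number of updates received. If $V=0$, the same clients retransmit. Otherwise the server averages the $V$ updates. As in [1], define

$$\frac1{\bar K}=\mathbb E_{\mathcal S}\,\mathbb E\Big[\frac1V\,\Big|\,V\ge1,\mathcal S\Big].$$

Write $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. If client $i$ has outage probability $q_i$, then

$$\mathbb E[V^{-1};V\ge1]\le\frac1{\bar K}\le\frac{\mathbb E[V^{-1};V\ge1]}{1-\max_iq_i}.\tag{1}$$

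### 2.2 Transmission Outage

Client $i$ has $n_i$ orthogonal channel uses per model parameter. Its SNR is $\rho_ie^{s\psi_i}$, where $\psi_i\sim\mathcal N(0,1)$ and $s=\sigma_{\rm dB}\ln(10)/10>0$. The client does not know $\psi_i$. It chooses a threshold $t_i$ and sends

$$B_i=n_i\log_2(1+\rho_ie^{st_i})$$

bits per parameter. The update arrives exactly when $\psi_i>t_i$. Thus $q_i=1-Q(t_i)$, where $Q$ is the Gaussian tail function. We write $\varphi$ for the standard Gaussian density.

Shadowing is redrawn at each transmission, as in [1]. We consider two joint laws.

- **Independent shadowing.** The $K$ slots see independent values. This is the model of [1].
- **Correlated shadowing.** The clients occupy distinct points $\mathcal X=\{x_1,\dots,x_N\}\subset\mathbb R^3$, and $\psi_i=\psi(x_i)$ for a centered Gaussian field with
$$\mathbb E[\psi(x)\psi(y)]=e^{-|x-y|}.$$
This is Gudmundson's model [2], with the decorrelation distance as the unit of length.

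## 3 Performance analysis

Throughout this section the shadowing is correlated.

### 3.1 Assumptions

**Assumption 1 (evenly spread clients).** The diameter of $\mathcal X$ is at most $D$, where $0<D\le D_0$. For some $\nu\in\{1,2,3\}$ and $A\ge1$,

$$A^{-1}r^\nu\le\sum_{j:\,|x_j-x_i|\le rD}p_j\le Ar^\nu\qquad\text{for all } i \text{ and } K^{-1/\nu}\le r\le1.$$

Equal weights on a $\nu$-dimensional grid of $N\ge K$ points satisfy this with an absolute constant $A$. The cases $\nu=1,2,3$ describe a road, a planar cell and a building. The typical spacing of the selected clients is

$$\delta=DK^{-1/\nu}.$$

Positive constants $c,C$ may change from line to line. They depend only on $A$, $D_0$ and any parameters named in the statement. The symbol $\asymp$ means equality up to such constants.

### 3.2 Theoretical results

The first lemma says that the field falls by about $\sqrt r$ at distance $r$ from its peak.

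**Lemma 1.** Let $\mathcal Y\subset\mathbb R^3$ be finite with diameter at most $D_0$, and let $b:\mathcal Y\to\mathbb R$ be arbitrary. Let $x^*$ be the almost surely unique maximizer of $f=\psi+b$ on $\mathcal Y$. Put

$$\Gamma_r=f(x^*)-\max_{y\in\mathcal Y,\,|y-x^*|\ge r}f(y),\qquad O_r=\max_{y\in\mathcal Y,\,|y-x^*|\le r}|\psi(y)-\psi(x^*)|,$$

with $\Gamma_r=\infty$ if the first set is empty. For $0<r\le D_0$ and $\eta>0$,

$$\Pr(\Gamma_r\le\eta)\le C\eta/\sqrt r,\qquad \mathbb E\,O_r\le C\sqrt r.$$

The constant depends only on $D_0$.

*Proof:* See Appendix A. ∎

The second lemma describes transmissions in which few clients get through.

**Lemma 2.** Let Assumption 1 hold. Suppose client $i$ is received exactly when $\psi(x_i)+b(x_i)>0$, for a fixed function $b$. Let $\Pi$ be the total weight of the clients in $\mathcal X$ that satisfy this inequality.

(a) If $|\max_kb(x_{i_k})|\le H$ with probability at least $1/2$, then, with constants that also depend on $H$,

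$$\Pr\big(1\le V\le C,\ \max_{\mathcal X}|\psi|\le C\big)\ge c\sqrt\delta.$$

(b) If $b$ is $\ell$-Lipschitz, then for $1/(AK)\le\epsilon\le1/A$,

$$\Pr(0<\Pi<\epsilon)\le C(1+\ell)\sqrt D\,\epsilon^{1/(2\nu)}.$$

*Proof:* See Appendix B. ∎

**Theorem 1.** Let Assumption 1 hold, and let the clients have fixed outage probabilities in $[q_0,1-q_0]$, where $q_0>0$. Then

$$\bar K\le C\min\{K,\delta^{-1/2}\}.$$

If the outage probabilities are equal, then also $\bar K\ge c\min\{K,\delta^{-1/2}\}$. The constants depend only on $A,D_0,q_0$. In particular, uniform outage in a fixed planar region gives $\bar K=\Theta(K^{1/4})$.

*Proof:* Lemma 2(a) with $b(x_i)=-t_i$, together with (1), gives $1/\bar K\ge c\sqrt\delta$. Also $\bar K\le K$.

For the other direction, given $\psi$, the count $V$ is binomial with parameters $K$ and $\Pi$. We have $1/V\le2/(V+1)$ for $V\ge1$, and $\mathbb E[(V+1)^{-1}\mid\psi]\le1/(K\Pi)$. Hence

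$$\mathbb E[V^{-1};V\ge1]\le\mathbb E\Big[\min\Big\{1,\frac2{K\Pi}\Big\};\Pi>0\Big]=\int_0^1\Pr\Big(0<\Pi<\frac2{Kz}\Big)dz.\tag{2}$$

The range $z<2A/K$ contributes at most $2A/K$. On the remaining range, Lemma 2(b) with $\ell=0$ bounds the integrand by $C\sqrt\delta\,z^{-1/(2\nu)}$, which is integrable. By (1), $1/\bar K\le C(1/K+\sqrt\delta)$. ∎

The mechanism is as follows. The best few clients lead all others by about $\sqrt\delta$ in shadowing. With probability of that order, the threshold falls inside this lead. The server then gives the whole weight of the round to a bounded number of updates.

The next result shows that a small $\bar K$ slows the algorithm itself.

**Corollary 1.** Assume the conditions of Theorem 1. Allow the server any weights on the received updates that sum to one and depend only on the sample and the channels. For all $\gamma,L,F_0,\sigma>0$, $E\ge1$ and $M\ge2$, there is an $L$-smooth quadratic loss, shared by all clients, with initial optimality gap $F_0$ and gradient noise variance $\sigma^2$, such that the global models $\bar w_r$ satisfy

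$$\frac1M\sum_{r=1}^M\mathbb E|\nabla F(\bar w_{r-1})|^2\ge c\min\Big\{LF_0,\sqrt{\frac{LF_0\sigma^2}{T\bar K}}\Big\}.$$

Here $c$ is absolute, and any unbiased quantizer may be used.

*Proof:* See Appendix C. ∎

In a fixed planar region, the term of order $(TK)^{-1/2}$ in [1, Corollary 1] therefore becomes $\Omega(T^{-1/2}K^{-1/8})$. This happens even with identical data and no quantization error.

**Remark 1.** Theorem 1 does not contradict [1], which assumes independent outages. It shows that this assumption cannot be removed. The constants deteriorate as $D_0$ grows, so the effect matters in practice mainly for clients within a few decorrelation distances of each other.

## 4 Wireless Resource Allocation

### 4.1 Problem formulation

A lower outage probability leaves fewer bits for quantization. We describe this cost as follows.

**Assumption 2 (quantizer).** With $B$ bits per parameter, the quantizer is unbiased and $\mathbb E\|\mathcal Q(v)\|^2=\|v\|^2/u(B)$. The efficiency $u$ is concave and nondecreasing on $[0,\infty)$, with $u(0)=0$, $0<u'(0)<\infty$ and $u(\infty)=1$.

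Concavity reflects random mixing of quantization levels across coordinates. Suppose efficiency $v_l$ is used with probability $\lambda_l$, and the output is scaled by $v_l/\sum_k\lambda_kv_k$. The mixture is unbiased and has efficiency $\sum_k\lambda_kv_k$. Dropping a coordinate counts as level zero.

Write $u_i(g)=u(n_i\log_2(1+\rho_ig))$. The **noise gain** of a scheme is the second moment of its aggregate when the local updates are independent, centered, of unit second moment, and independent of the channels. For FedTOE with common threshold $t$, it is

$$\mathcal N_{\rm u}(t)=\mathbb E_{\mathcal S}\,\mathbb E\Big[\frac1{V^2}\sum_{k\text{ received}}\frac1{u_{i_k}(e^{st})}\,\Big|\,V\ge1,\mathcal S\Big].$$

This is the quantity through which SGD noise and quantization error jointly enter the analysis of [1]. Retransmissions are not charged.

The benchmark has three freedoms.

- Each client chooses its own threshold.
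- Each client may instead superpose finitely many coded layers. Decoding $B$ bits per parameter then gives an unbiased reconstruction of efficiency at most $u(B)$.
- The server multiplies each reconstruction by a weight $w_i(\psi_i)$ with $\mathbb Ew_i=1$, and divides the sum by $K$. The weight is zero if nothing is decoded.

This class contains inverse-probability weighting [3] with sampling distribution $p$. Let $\mathcal N^*$ be its infimal noise gain, which is the same for both shadowing models.

Define

$$G=\max_te^{st}Q(t),\qquad t^\star=\frac{\ln G}s,\qquad q^\star=1-Q(t^\star).$$

Fix an outage ceiling $\bar q\in[q^\star,1)$. The **price of uniform outage** is

$$\mathcal P_K=\inf_{t:\,1-Q(t)\le\bar q}\ \frac{\mathcal N_{\rm u}(t)}{\mathcal N^*}.$$

### 4.2 Independent shadowing

**Theorem 2.** Let Assumption 2 hold with independent shadowing. For all weights, bandwidths and SNRs,

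$$\mathcal P_K\le\frac{\mathcal N_{\rm u}(t^\star)}{\mathcal N^*}\le\frac{1+o(1)}{1-q^\star}\qquad(K\to\infty),$$

where $o(1)$ depends only on $K$ and $s$. Conversely, for every $\epsilon>0$, some network with two client types has

$$\liminf_{K\to\infty}\mathcal P_K\ge\frac1{1-q^\star}-\epsilon.$$

Both statements remain true if each scheme also optimizes the offline split of a total bandwidth.

*Proof:* See Appendix D. ∎

The level $q^\star$ depends only on the shadowing variance. For the value $\sigma_{\rm dB}=3.65$ used in [1], we get $G\approx0.501$ and $q^\star\approx0.205$. The limiting worst-case price is about 1.26.

### 4.3 Correlated shadowing

Define the capacity $\Lambda$ of the client set by

$$\frac1\Lambda=\min_\mu\sum_{i,j}\mu_i\mu_je^{-|x_i-x_j|},\tag{3}$$

where $\mu$ ranges over probability vectors. Note that $1\le\Lambda\le e^D$.

**Theorem 3.** Let Assumptions 1 and 2 hold with correlated shadowing. Let all $n_i$ and $\rho_i$ lie in a fixed compact subset of $(0,\infty)$. Then

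$$\mathcal P_K\asymp e^{s\theta_K},\qquad\text{where}\quad\theta_K=\sqrt{\frac{(2-1/\nu)\ln K}{\Lambda}}.$$

For large $K$, this order is attained at $t=-\theta_K-2$. The constants depend only on $A,D,s,\bar q,u$ and the compact set.

*Proof:* See Appendix E. ∎

In a planar region, a fixed common outage probability loses a factor $\Theta(K^{3/4})$ by Theorem 1. The best common value must tend to zero with $K$, and the resulting coarse quantization still costs an unbounded factor.

The loss arises from using a single threshold together with normalization by $V$. The benchmark avoids the normalization. It also suffices to avoid the single threshold.

**Proposition 1.** Let Assumption 2 and the link conditions of Theorem 3 hold, with correlated shadowing and arbitrary client positions. In each round, let every slot independently draw a level $l\ge0$ with probability $2^{-l-1}$ and use outage probability $8^{-l-1}$. Then averaging the received updates has noise gain at most $C/K$, where $C$ depends only on $s$, $u$ and the compact set.

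*Proof:* See Appendix F. ∎

## 5 Conclusion

Under independent shadowing, a well-chosen common outage probability is within an exactly determined factor of the benchmark for large $K$. Under Gudmundson shadowing, a fixed common value gives only $\Theta(K^{1/4})$ effective clients in an evenly populated planar region. With fixed link budgets, tuning that value does not recover a noise gain of order $1/K$, whereas graded outage probabilities do.

These results concern orthogonal digital uplinks and the aggregation rules specified above. They are not converses for arbitrary learning algorithms. The noise gain also does not measure the bias that can arise when client data depend on location.

# Appendices

## A Proof of Lemma 1

### A.1 Decomposition into scales

We start from the identity

$$e^{-r}=\int_0^\infty e^{-\lambda r^2}\,\frac{e^{-1/(4\lambda)}}{2\sqrt\pi\,\lambda^{3/2}}\,d\lambda.$$

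Split the integral into $(0,1]$ and $(4^{j-1},4^j]$ for $j\ge1$. This represents $\psi$ as a sum $\sum_{j\ge0}\zeta_j$ of independent stationary Gaussian fields. Their covariances $\kappa_j(|x-y|)$ decrease strictly with distance.

Put $r_j=2^{-j}$ and $a_j^2=\kappa_j(0)$. Directly from the integral,

$$a_j\asymp\sqrt{r_j},\qquad\kappa_j(0)-\kappa_j(r_j)\ge ca_j^2.\tag{4}$$

Let $\omega_j(x)=\max\{1,|x|/r_j\}$ and

$$U_j(z)=\sup_{x\in\mathbb R^3}\frac{|\zeta_j(x)|+r_j|\nabla\zeta_j(x)|}{a_j\,\omega_j(x-z)^{1/8}}.$$

The covariance of $\zeta_j(r_j\,\cdot)/a_j$ is a mixture of the kernels $e^{-\lambda|x-y|^2}$ with $\lambda\le1$. This rescaled field is therefore smooth, and each of its derivatives has variance bounded uniformly in $j$.

By the Sobolev embedding $H^3\subset C^1$ on a unit cube, every moment of its $C^1$ norm on that cube is bounded uniformly in $j$. Summing over cubes gives, for fixed $z$,

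$$\mathbb EU_j(z)^{32}\le C\sum_{k\in\mathbb Z^3}\max\{1,|k|\}^{-4}\le C.\tag{5}$$

The law of $U_j(z)$ does not depend on $z$. Since $\omega_j(x+y)\le2\omega_j(x)\omega_j(y)$, we also have

$$U_j(z')\le2U_j(z)\,\omega_j(z'-z)^{1/8}.\tag{6}$$

Define

$$m_j=\sup_{\mathcal Y,b}\mathbb EU_j(x^*),$$

where $x^*$ here maximizes $b+\zeta_0+\dots+\zeta_j$ on $\mathcal Y$. By conditioning, this bound also applies to a random $b$ independent of $\zeta_0,\dots,\zeta_j$. In particular, finer scales can be absorbed into $b$. We will show that $\sup_jm_j\le C$.

### A.2 The gap at one scale

For $f=b+\zeta_0+\dots+\zeta_k$, we claim that

$$\Pr(\Gamma_{r_k}\le\eta)\le Cm_k\eta/a_k.\tag{7}$$

Assume $|\mathcal Y|\ge2$ and fix $x\in\mathcal Y$. Put $Z=\zeta_k(x)/a_k$ and write

$$\zeta_k(y)=Z\,\kappa_k(|y-x|)/a_k+\zeta^\perp(y),$$

with $\zeta^\perp$ independent of $Z$. Condition on $\zeta^\perp$ and on the other scales.

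For $y\ne x$, the difference $f(x)-f(y)$ is affine and strictly increasing in $Z$. By (4), its slope is at least $ca_k$ when $|y-x|\ge r_k$. Thus $\{x^*=x\}=\{Z>z_0\}$ for some $z_0$, and on this event $\Gamma_{r_k}\ge ca_k(Z-z_0)$.

The conditional probability of $\{x^*=x,\ \Gamma_{r_k}\le\eta\}$ is therefore at most

$$\frac\eta{ca_k}\,\varphi(\max\{z_0,0\})\le\frac\eta{ca_k}\int_{z_0}^\infty|z|\varphi(z)\,dz.$$

Average over the conditioning and sum over $x$. Since $|\zeta_k(x^*)|/a_k\le U_k(x^*)$, this gives (7).

### A.3 Induction over scales

Applying (5) and (6) at a fixed point of $\mathcal Y$ gives $m_0\le C$. Now let $j\ge1$ and $\bar m=\max\{1,m_0,\dots,m_{j-1}\}$.

Let $\tilde x$ maximize $\tilde f=b+\zeta_0+\dots+\zeta_{j-1}$, and let $\tilde\Gamma_r$ denote the gaps of $\tilde f$. Set

$$\Theta=\min_{y\in\mathcal Y,\ |y-\tilde x|\ge2r_j}\frac{\tilde f(\tilde x)-\tilde f(y)}{a_j\,\omega_j(y-\tilde x)^{3/8}},$$

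with $\Theta=\infty$ if there is no such $y$.

For such a $y$, let $k\le j-1$ be the smallest index with $r_k\le|y-\tilde x|$. Then $\omega_j(y-\tilde x)\le C2^{j-k}$, where the case $k=0$ uses the diameter bound. By (7) and (4),

$$\Pr(\Theta\le\eta)\le\sum_{k<j}\Pr\big(\tilde\Gamma_{r_k}\le C\eta a_j2^{3(j-k)/8}\big)\le C\bar m\eta\sum_{k<j}2^{-(j-k)/8}\le C\bar m\eta.$$

Integrating this bound gives $\mathbb E\Theta^{-1/2}\le C\sqrt{\bar m}$.

Let $x^*$ maximize $\tilde f+\zeta_j$. Put $U=U_j(\tilde x)$ and $\omega=\omega_j(x^*-\tilde x)$. By stationarity of $\zeta_j$, the variable $U$ is independent of $\tilde f$. If $\omega\ge2$, then

$$a_j\Theta\,\omega^{3/8}\le\tilde f(\tilde x)-\tilde f(x^*)\le\zeta_j(x^*)-\zeta_j(\tilde x)\le2a_jU\omega^{1/8}.$$

So in every case $\omega^{1/8}\le2+(2U/\Theta)^{1/2}$. By (6), (5) and independence,

$$\mathbb EU_j(x^*)\le4\,\mathbb EU+2\sqrt2\;\mathbb EU^{3/2}\;\mathbb E\Theta^{-1/2}\le C_1\sqrt{\bar m}.$$

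Here $C_1$ does not depend on $j$, $\mathcal Y$ or $b$. Taking $C_1\ge\max\{1,m_0\}$, induction gives $m_j\le C_1^2$ for all $j$.

### A.4 The two estimates

Return to $f=\psi+b$, and take the smallest $k$ with $r_k\le r$. Then $\Gamma_r\ge\Gamma_{r_k}$ and $a_k\ge c\sqrt r$, so (7) gives the first estimate.

For the second, use the gradient bound in $U_j(x^*)$ when $r_j\ge r$, and the value bound when $r_j<r$. This gives

$$\mathbb EO_r\le\sum_{r_j\ge r}m_ja_j\frac r{r_j}+2\sum_{r_j<r}m_ja_j\Big(\frac r{r_j}\Big)^{1/8}\le C\sqrt r.\qquad∎$$

## B Proof of Lemma 2

### B.1 A common component

In $\mathbb R^3$, the field has spectral density $S(\xi)=\pi^{-2}(1+|\xi|^2)^{-2}$. Take a smooth compactly supported function $\chi(x)=\int e^{\mathrm i\xi\cdot x}\hat\chi(\xi)\,d\xi$ that equals one on a ball of radius $D_0$ containing $\mathcal X$. For real $\lambda_i$, Cauchy–Schwarz gives

$$\Big(\sum_i\lambda_i\Big)^2=\Big(\sum_i\lambda_i\chi(x_i)\Big)^2\le\Big(\int\frac{|\hat\chi|^2}S\Big)\operatorname{Var}\Big(\sum_i\lambda_i\psi(x_i)\Big).$$

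Thus the covariance matrix dominates $\sigma_0^2\mathbf 1\mathbf 1^{\mathsf T}$, where $\sigma_0>0$ depends only on $D_0$. On $\mathcal X$ we may write

$$\psi=\sigma_0Z+\psi',$$

with $Z$ standard normal and independent of $\psi'$. The quantities $x^*$, $\Gamma_r$ and $O_r$ do not depend on $Z$.

Lemma 1 with $r=D_0$ gives $\mathbb E\max_{\mathcal X}|\psi|\le C$. The same bound therefore holds for $\psi'$.

### B.2 Proof of (a)

Condition on the sample and apply Lemma 1 to the sampled positions, with $f=\psi+b$. Let $n^*$ count the slots at distance less than $\delta$ from $x^*$.

For every slot $k$ except the first one located at $x^*$, the point $x^*$ is also the maximizer over the other slots. That maximizer is independent of $i_k$. Assumption 1 therefore gives $\mathbb En^*\le1+K\cdot A/K=1+A$.

Choose constants so that each of the events

$$n^*\le C,\qquad\Gamma_\delta\ge c\sqrt\delta,\qquad\max_{\mathcal X}|\psi'|\le C$$

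fails with probability at most $1/8$. With probability at least $1/8$, all three hold together with $|\max_kb(x_{i_k})|\le H$. This joint event is independent of $Z$.

On this event, $0<f(x^*)\le c\sqrt\delta$ implies $1\le V\le n^*$. The condition on $f(x^*)$ says that $Z$ lies in an interval of length $c\sqrt\delta/\sigma_0$ inside a fixed bounded interval. It has conditional probability at least $c'\sqrt\delta$, and it also bounds $\max_{\mathcal X}|\psi|$. ∎

### B.3 Proof of (b)

Now let $x^*$ maximize $f$ over all of $\mathcal X$, and put $r=(A\epsilon)^{1/\nu}$. The ball of radius $rD$ around $x^*$ has weight at least $\epsilon$.

If $0<\Pi<\epsilon$, then $x^*$ is received and some client in this ball is not. Hence

$$0<f(x^*)\le O_{rD}+\ell rD.$$

Given $\psi'$, this confines $Z$ to an interval of length $(O_{rD}+\ell rD)/\sigma_0$. By Lemma 1, the probability is at most $C(1+\ell)\sqrt{rD}$. ∎

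## C Proof of Corollary 1

Take $F_i(w)=\lambda w^2/2$ with $0<\lambda\le L$ and $\lambda\bar w_0^2/2=F_0$. Let the gradient noise be additive Gaussian with variance $\sigma^2$.

Weights that sum to one over $V$ updates have sum of squares at least $1/V$. Unbiased quantization only adds variance. Therefore

$$\mathbb E\bar w_r^2\ge(1-\gamma\lambda)^{2rE}\,\bar w_0^2+\frac{\gamma^2\sigma^2}{\bar K}\sum_{l=0}^{rE-1}(1-\gamma\lambda)^{2l}.\tag{8}$$

First choose $\lambda=\min\{L,1/(2\gamma T)\}$. The first term of (8) gives $\mathbb E|\nabla F(\bar w_r)|^2\ge\lambda F_0/2$ for all $r\le M$. If $\gamma L\le1/T$, this proves the claim. Otherwise it gives the lower bound $F_0/(4\gamma T)$.

When $\gamma L>1/T$, consider also $\lambda=L$. For $r\ge M/2$, the sum in (8) is at least $(1-e^{-1})/(2\gamma L)$. This follows from the geometric sum formula if $\gamma L\le1$, and from the term $l=0$ otherwise.

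At least a third of the indices $0,\dots,M-1$ satisfy $r\ge M/2$. So this instance gives the lower bound $cL\gamma\sigma^2/\bar K$. The larger of the two bounds is at least their geometric mean, which is of order $\sqrt{LF_0\sigma^2/(T\bar K)}$. ∎

## D Proof of Theorem 2

### D.1 Upper bound

A superposition code for client $i$ has residual power levels $\rho_i=I_0\ge\dots\ge I_J=0$ and gain thresholds $g_1\le\dots\le g_J$. Layer $l$ carries

$$n_i\log_2\frac{1+g_lI_{l-1}}{1+g_lI_l}=\frac{n_i}{\ln2}\int_{I_l}^{I_{l-1}}\frac{g_l}{1+g_lI}\,dI$$

bits per parameter. It is decoded with probability $P_l=\Pr(e^{s\psi_i}>g_l)$. Since $P_lg_l\le G$,

$$\frac{P_lg_l}{1+g_lI}\le\frac{P_lg_l}{1+P_lg_lI}\le\frac G{1+GI}.$$

Summing over layers, the decoded number of bits $B$ satisfies $\mathbb EB\le n_i\log_2(1+\rho_iG)$. Concavity gives $\mathbb Eu(B)\le u_i(G)$.

By Cauchy–Schwarz and $\mathbb Ew_i=1$, we have $\mathbb E[w_i^2/u(B);B>0]\ge1/\mathbb Eu(B)$. Hence

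$$\mathcal N^*\ge\frac1K\sum_i\frac{p_i}{u_i(G)}.$$

With a common threshold, the outage pattern is independent of the sampled identities. Thus

$$\mathcal N_{\rm u}(t)=\frac1{\bar K}\sum_i\frac{p_i}{u_i(e^{st})}.\tag{9}$$

At $t=t^\star$ we have $e^{st}=G$, so the ratio is at most $K/\bar K$. By Hoeffding's inequality for the binomial $V$, this tends to $1/(1-q^\star)$. The bound holds for every bandwidth split, and therefore also after optimization.

### D.2 Tightness

The hazard rate $\varphi/Q$ is strictly increasing, and it equals $s$ at the maximizer $\hat t$ of $e^{st}Q(t)$. Since $G<e^{s\hat t}$, we have $t^\star<\hat t$. Therefore

$$\lambda=\frac{\varphi(t^\star)}{s\,Q(t^\star)}\in(0,1).$$

Take a strong client type with $\rho_1\to\infty$ and a weak type with $\rho_2\to0$. Let $\beta=u'(0)n_2\rho_2/\ln2$. At fixed transmit power, $n_2\rho_2$ does not depend on the bandwidth. So $u_1(g)\le1$ and $u_2(g)\le\beta g$ under every bandwidth split.

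Choose the total weights of the two types so that $p_2/p_1=\beta G\lambda/(1-\lambda)$. Under any fixed positive split,

$$\sup_tQ(t)u_1(e^{st})\to1,\qquad Q(\hat t)u_2(e^{s\hat t})\sim\beta G.$$

Inverse-probability weighting thus gives $K\mathcal N^*\le(1+\epsilon')p_1/(1-\lambda)$ for any $\epsilon'>0$, once the two SNRs are extreme enough.

For a common outage probability $q\le\bar q$, Jensen's inequality gives $K/\bar K\ge(1-\bar q^K)/Q(t)$. By (9) and the weighted AM–GM inequality,

$$\frac{\mathcal N_{\rm u}(t)}{\mathcal N^*}\ge\frac{1-\bar q^K}{1+\epsilon'}\cdot\frac{1-\lambda+\lambda Ge^{-st}}{Q(t)}\ge\frac{1-\bar q^K}{1+\epsilon'}\cdot\frac{e^{-\lambda s(t-t^\star)}}{Q(t)}.$$

The logarithm of the last fraction is convex in $t$, and its derivative vanishes at $t^\star$. Its minimum is therefore $1/Q(t^\star)=1/(1-q^\star)$. ∎

## E Proof of Theorem 3

It suffices to treat large $K$. The link conditions give $u_i(g)\asymp\min\{1,g\}$. Hence $\mathcal N^*\asymp1/K$, and

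$$\frac{\mathcal N_{\rm u}(t)}{\mathcal N^*}\asymp\frac K{\bar K}\max\{1,e^{-st}\}.\tag{10}$$

We also use $e^{\Lambda\theta_K^2/2}=K^{1-1/(2\nu)}\asymp K\sqrt\delta$.

### E.1 A change of measure

Let $\mu$ attain the minimum in (3), and put

$$Y=\Lambda\sum_j\mu_j\psi(x_j),\qquad h(x)=\mathbb E[Y\psi(x)]=\Lambda\sum_j\mu_je^{-|x-x_j|}.$$

Then $\mathbb EY^2=\Lambda$, and $h$ is $\Lambda$-Lipschitz. The optimality conditions for (3) give $h\ge1$ on $\mathcal X$, with equality on the support of $\mu$.

For $\theta\ge0$ and any event $\mathcal A$, which may also involve the sample, Gaussian exponential tilting gives

$$\Pr(\psi\in\mathcal A)=\mathbb E\big[e^{\theta Y-\Lambda\theta^2/2};\ \psi-\theta h\in\mathcal A\big].\tag{11}$$

At threshold $t=-\theta$, reception under the shifted field means $\psi+b>0$, where $b=-\theta(h-1)$. This $b$ is nonpositive and $\theta\Lambda$-Lipschitz, and it vanishes on the support of $\mu$.

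### E.2 Lower bound

For admissible $t\ge0$, Theorem 1 shows that (10) is at least $cK^{1-1/(2\nu)}\ge ce^{s\theta_K}$.

Now let $t=-\theta$ with $0\le\theta\le\theta_K$. The ball of radius $D(A/K)^{1/\nu}$ around a support point of $\mu$ has weight at least $1/K$. The sample meets it with probability at least $1-1/e>1/2$. Inside it, $b\ge-1$ for large $K$.

Lemma 2(a) therefore applies with $H=1$, and $|Y|\le C$ on the event it provides. By (11) and (1),

$$\frac K{\bar K}\ge c\exp\Big(\frac\Lambda2(\theta_K^2-\theta^2)-C_2\theta\Big)\ge c\exp\Big(\theta_K\Big(\frac{\theta_K-\theta}2-C_2\Big)\Big).$$

If $\theta\le\theta_K-2(C_2+s)$, this is at least $ce^{s\theta_K}$. For every larger $\theta$, the inequality $K/\bar K\ge1$ shows that (10) is at least $ce^{s\theta}\ge c'e^{s\theta_K}$.

### E.3 Upper bound

Take $t=-\theta$ with $\theta=\theta_K+2$. By (1), (2) and (10), it suffices to show that $\mathbb EW\le C/K$, where

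$$W=\min\{1,2/(K\Pi)\}\,\mathbf 1\{\Pi>0\}.$$

Put $r=(\ln K)^{-2}$ and $\epsilon_0=r^\nu/A$. Let $\Omega$ be the supremum of $\psi(x)-\psi(y)$ over pairs at distance at most $rD$ in a ball of radius $D$ containing $\mathcal X$. We split $\mathbb EW$ into three parts.

*Case $\Omega>1$.* The field has continuous paths and an integrable supremum on this ball, so $\mathbb E\Omega\to0$. Each difference has variance at most $2rD$. The Borell–TIS inequality [17] gives $\Pr(\Omega>\mathbb E\Omega+z)\le e^{-z^2/(4rD)}$. Hence $\Pr(\Omega>1)\le1/K$ for large $K$.

*Case $\Pi\ge\epsilon_0$.* Markov's inequality gives $\Pr(\Pi<1/2)\le2Q(\theta)\le K^{-c}$. The contribution is at most

$$\frac4K+\frac{2K^{-c}}{K\epsilon_0}\le\frac CK.$$

*Case $\Omega\le1$ and $0<\Pi<\epsilon_0$.* By Assumption 1, every client is within distance $rD$ of a client in outage. Thus $\max_{\mathcal X}\psi\le1-\theta$.

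On the right side of (11), this condition becomes $\max_{\mathcal X}(\psi+b)\le1$, which implies $Y\le\Lambda$. For $1/(AK)\le\epsilon\le\epsilon_0$, Lemma 2(b) then gives

$$\Pr(0<\Pi<\epsilon,\ \Omega\le1)\le Ce^{\Lambda\theta-\Lambda\theta^2/2}(1+\theta)\,\epsilon^{1/(2\nu)}\le CK^{-1+1/(2\nu)}\epsilon^{1/(2\nu)}.$$

The last step uses $\theta-\theta^2/2=-\theta_K^2/2-\theta_K$. Integrate as in (2), with $\epsilon=\min\{\epsilon_0,2/(Kz)\}$. This bounds the third contribution by $C/K$. ∎

## F Proof of Proposition 1

Let $t_l$ be the threshold of level $l$, so that $|t_l|\le\sqrt{2(l+1)\ln8}$. Let $\Pi_l$ be the weight of the clients with $\psi(x_i)>t_l$. Markov's inequality gives $\Pr(\Pi_l<1/2)\le2\cdot8^{-l-1}$.

Let $J$ be the first level with $\Pi_J\ge1/2$. Then $\mathbb E4^J\le C$. Given $\psi$, the slots succeed independently with a probability $P\ge2^{-J-2}$.

Let $V'$ count the successes in slots $2,\dots,K$. It is conditionally binomial, so

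$$\mathbb E\Big[\frac1{(1+V')^2}\,\Big|\,\psi\Big]\le\mathbb E\Big[\frac2{(1+V')(2+V')}\,\Big|\,\psi\Big]\le\frac2{K^2P^2}.$$

The client and the level in slot 1 are independent of $V'$. Given the sample and the levels, $V\ge1$ has probability at least $7/8$. By symmetry among the slots, the noise gain is at most

$$\frac87\,K\Big(C\sum_{l\ge0}2^{-l-1}e^{s|t_l|}\Big)\frac{2\,\mathbb EP^{-2}}{K^2}\le\frac CK.\qquad∎$$

## References

[1] Y. Wang, Y. Xu, Q. Shi and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," arXiv:2106.09397.

[2] M. Gudmundson, "Correlation model for shadow fading in mobile radio systems," *Electronics Letters*, 1991.

[3] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137.

[4] Y. Wang, W. Ji, J. Zhou, F. Xiao and T.-H. Chang, "Robust federated learning in unreliable wireless networks: A client selection approach," arXiv:2502.17260.

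[5] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401.

[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763.

[7] M. F. Ul Abrar and N. Michelusi, "Biased federated learning under wireless heterogeneity," arXiv:2503.06078.

[8] A. Rodio et al., "Federated learning under heterogeneous and correlated client availability," arXiv:2301.04632.

[9] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," arXiv:2604.16090.

[10] M. Sundararajan and Q. Yan, "Robust mechanisms for risk-averse sellers," *ACM Conference on Electronic Commerce*, 2010.

[11] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Transactions on Information Theory*, 2003.

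[12] G. M. Molchan, "Maximum of a fractional Brownian motion: Probabilities of small values," *Communications in Mathematical Physics*, 1999.

[13] V. Chernozhukov, D. Chetverikov and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probability Theory and Related Fields*, 2015.

[14] K. Borovkov, Y. Mishura, A. Novikov and M. Zhitlukhin, "Bounds for expected maxima of Gaussian processes and their discrete approximations," *Stochastics*, 2017.

[15] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, 1990.

[16] R. J. Adler, E. Moldavskaya and G. Samorodnitsky, "On the existence of paths between points in high level excursion sets of Gaussian random fields," *Annals of Probability*, 2014.

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
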